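# Learning by Random Sampling in Supermodular Games: Convergence on the Line, Cycles in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Friedman and Mezzetti proved that players who sample actions at random, and keep those that pay more, reach a Nash equilibrium in every finite supermodular game. We ask whether this conclusion survives in large populations with two actions per player and interactions of finite range. Players revise at independent Poisson times and make no mistakes.

On the line it does. From any initial profile, the probability that a given player has a better reply at time $t$ is $O(1/\log t)$, whatever the size of the population. In the plane it does not. We construct a translation invariant supermodular game on $\mathbb Z^2$ and a special initial distribution from which the law of play is periodic in time. The expected share of an action swings forever between nearly zero and nearly one. On an $n\times n$ torus, from a suitable initial profile, the swings last with high probability for a time of order at least $n/\sqrt{\log n}$.

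## 1 Introduction

A person who chooses a technology or a working routine usually cares about the choices of a few others, and often improves on his own choice by trial and error. If the choices are complements, one expects such a society to settle down. Friedman and Mezzetti [6, Theorem 3] gave this expectation a precise form. In a finite supermodular game, an improvement path leads from every action profile to a Nash equilibrium. Players who sample at random must eventually follow such a path.

The argument waits for a favorable order of moves in the entire population. In a large population the wait may be long, and in an infinite one the argument does not apply. The question we study is whether complementarities make *each player* settle down, in a time that does not depend on how many distant players there are. For games of finite range on $\mathbb Z^d$ with two actions, the answer is that they guarantee this if and only if $d=1$.

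Theorem 3 is the positive half. On a line or a circle, the probability that a player has a better reply at time $t$ is $O(1/\log t)$, with a constant that depends only on the range of interaction. Players may have different payoffs, influence need not be reciprocal, and the initial profile is arbitrary. Convergence extends to best-reply dynamics with a bounded number of actions, and to networks whose balls of radius $r$ have at most $V(r)$ members, provided $\sum 1/V(r)=\infty$.

Theorem 8 is the negative half and our main result. There is a supermodular game of finite range on $\mathbb Z^2$, with identical players and strict preferences, in which the better-reply dynamics has a periodic law. From a suitable initial distribution, almost all players use one action at times $0,2h,4h,\dots$ and almost all use the other at times $h,3h,5h,\dots$. There is no common signal, and each player revises at independent random times. The population nevertheless keeps time forever. Theorem 9 gives the counterpart for finite populations.

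Earlier convergence results do not decide the question. Vives [24] and Milgrom and Roberts [17] obtain convergence from extreme initial profiles and confine adaptive play between the extreme equilibria. Improvement paths from arbitrary profiles in finite populations are studied further in [1], [13] and [16]. The literature on local interaction [3, 4, 18] works mainly with reciprocal ties, and convergence times that are independent of population size are the subject of [5]. With reciprocal ties a potential is available, and for majority dynamics on lattices it shows that each player makes only finitely many strict improvements [20, 23]. Supermodular games in general have no potential.

Deterministic adjustment with complementarities can have periodic orbits; see Ghosh [8] for best-reply dynamics with four or more players. By the work of Hirsch [10], such orbits cannot attract in smooth cooperative systems. Random timing destroys them in every finite game, by the theorem of Friedman and Mezzetti. The difficulty in our construction is to keep the accumulated noise bounded with only the room that the plane provides.

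Section 2 describes the model. Section 3 proves convergence on the line, and Section 4 constructs the cycle in the plane. Section 5 treats finite populations, and Section 6 concludes.

## 2 The Model

The players are the vertices of a finite or countable undirected graph. At most $V(r)<\infty$ players lie within distance $r$ of any one player. Player $i$ has a finite set $A_i$ of integer actions, contained in an interval of length $m$. His payoff $\pi_i(a)$ depends only on his own action and those of his neighbors. It need not depend on all of them, so influence can run in one direction only.

Profiles are ordered coordinatewise, and "increasing" is meant in the weak sense. The game is *supermodular* if $\pi_i(x',a_{-i})-\pi_i(x,a_{-i})$ is increasing in $a_{-i}$ whenever $x'>x$. A game on $\mathbb Z^d$, or on a torus, has *range* $R$ if neighbors are the players within distance $R$ in the maximum norm. It is *homogeneous* if the players have the same action set and their payoff functions are translates of one another.

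**Definition 1** *Revision Dynamics.* Each player has an independent Poisson clock of rate one. When the clock of $i$ rings at profile $a$, he adopts the action $f_i(a)$, where $f_i$ depends only on the actions of $i$ and his neighbors. The dynamics is *monotone* if every $f_i$ is increasing. Player $i$ is *unsettled* at $a$ if $f_i(a)\ne a_i$.

**Definition 2** *Better-Reply Dynamics.* Let every action set be $\{-1,+1\}$. When his clock rings, a player samples his other action and adopts it if and only if it pays strictly more.

In a finite population, Definition 2 observed at successive rings is the two-action case of Definition 1 in [6]. In a supermodular game it is monotone, and a player is unsettled exactly when he has a better reply. With more actions, the rule that selects the greatest best reply is also monotone. Uniform sampling among three or more actions is not of this form, and our convergence theorem makes no claim about it.

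Write $X(t)$ for the profile at time $t$, and $P_tg(a)=E[g(X(t))\mid X(0)=a]$. A *chain of length $k$ from $i$ in $[0,t]$* consists of players $i=j_0,j_1,\dots,j_k$, each equal or adjacent to the preceding one, together with rings of $j_0,\dots,j_{k-1}$ at decreasing times in $[0,t]$. A player can affect the actions of $i$ during $[0,t]$ only if some chain from $i$ ends at him.

**Lemma 1** *Let $\kappa=8V(1)$ and let $r\ge\kappa t$ be an integer. The expected number of chains from $i$ in $[0,t]$ of length greater than $r$ is at most $e^{-r}$.*

**Proof.** For $k>r$, the expected number of chains of length $k$ is at most $(V(1)t)^k/k!\le (eV(1)t/k)^k\le e^{-k}$. Now sum over $k$. ■

It follows in the usual way [15] that the dynamics is well defined in infinite populations and that $P_t$ preserves continuity in the product topology. It also follows that two processes with the same clocks, rules and initial actions within distance $r$ of $i$ agree at $i$ throughout $[0,t]$, except with probability $e^{-r}$.

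## 3 Convergence on the Line

In Section 3.1 we show that revisions made early have at least as much total influence on a player's final action as revisions made late. In Section 3.2 we show that a thin network cannot carry this much influence unless the player is likely to be settled.

### 3.1 Early and Late Revisions

Consider a monotone dynamics in a finite population. Let $F_ia=(f_i(a),a_{-i})$, and split this map into an upward part $u_ia=a\vee F_ia$ and a downward part $d_ia=a\wedge F_ia$. Define
$$Ug=\sum_i(g\circ u_i-g),\qquad Dg=\sum_i(g\circ d_i-g),\qquad \Gamma=U-D.$$
The generator of the dynamics is $Q=U+D$. If $g$ is increasing, then so is $P_tg$, and
$$\Gamma g(a)=\sum_i|g(F_ia)-g(a)|.$$

The idea behind the next lemma is that letting an upward move precede a downward move leads to a higher profile than the reverse order does. The interpolation in the proof is the one familiar from Bakry and Émery [2].

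**Lemma 2** *If $g$ is increasing and $0\le s\le T$, then $P_{T-s}\Gamma P_sg\ge P_T\Gamma g$.*

**Proof.** We first show that $d_ju_ia\ge u_id_ja$ for all $i,j$. Suppose $i\ne j$. In coordinate $i$ the claim is $(u_ia)_i\ge(u_id_ja)_i$, which holds because $a\ge d_ja$. In coordinate $j$ it is $(d_ju_ia)_j\ge(d_ja)_j$, which holds because $u_ia\ge a$. Suppose $i=j$ and $f_i(a)\ge a_i$. Then $d_ia=a$ and $f_i(u_ia)\ge f_i(a)$, so both sides equal $u_ia$. The case $f_i(a)\le a_i$ is symmetric.

Hence, for any increasing $\phi$,
$$(\Gamma Q-Q\Gamma)\phi=2(UD-DU)\phi=2\sum_{i,j}(\phi\circ d_j\circ u_i-\phi\circ u_i\circ d_j)\ge0 .$$
Therefore $\frac{d}{ds}P_{T-s}\Gamma P_sg=P_{T-s}(\Gamma Q-Q\Gamma)P_sg\ge0$. ■

### 3.2 Thin Networks

Suppose player $i$ is unsettled at time $T$ with probability $p$. By Lemma 2, the revisions pending at time $T-s$ have total influence at least $p$ on his action at $T$. Only about $V(\kappa s)$ players can share this influence, so their random timing adds variance at a rate of at least about $p^2/V(\kappa s)$. But the variance of an action is bounded.

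**Theorem 3** *Suppose $\sum_{r\ge1}1/V(r)=\infty$. There is a function $q(t)\to0$, depending only on $m$ and $V$, such that in every monotone revision dynamics, from every initial profile, each player is unsettled at time $t$ with probability at most $q(t)$. If $V(r)=O(r)$, then $q(t)=O(1/\log t)$.*

**Proof.** Let $q(t)$ be the supremum of this probability over all finite populations with the given $m$ and $V$, all monotone rules, all initial profiles and all players. By the Markov property, $q$ is decreasing. The bound $q(t)$ also holds in infinite populations: freeze the players outside a large ball and apply Lemma 1.

Fix a finite population, an initial profile and a player $i$. Let $p$ be the probability that $i$ is unsettled at time $T$, and let $g(a)=a_i$. For $0\le s\le T$ put
$$\Delta_j(s)=P_sg(F_jX(T-s))-P_sg(X(T-s)),\qquad v(s)=E\sum_j\Delta_j(s)^2 .$$
The process $t\mapsto P_{T-t}g(X(t))$ is a martingale that ends at $X_i(T)$. It jumps by $\Delta_j(T-t)$, evaluated just before the ring, when the clock of $j$ rings. Thus
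$$\int_0^Tv(s)\,ds=\operatorname{Var}X_i(T)\le m^2/4. \tag{1}$$

Since $\Gamma g\ge1$ whenever $i$ is unsettled, Lemma 2 gives $p\le E\sum_j|\Delta_j(s)|$. Let $r=\lceil\kappa s\rceil$. The quantity $|\Delta_j(s)|$ is at most $m$ times the probability that a chain from $i$ in $[0,s]$ ends at $j$. By Lemma 1, the players at distance greater than $r$ contribute at most $me^{-r}$ to the sum. For the other players, $\Delta_j(s)=0$ unless $j$ is unsettled at time $T-s$. The Cauchy–Schwarz inequality now gives
$$p\le me^{-\kappa s}+\sqrt{V(\lceil\kappa s\rceil)\,q(T-s)\,v(s)} .$$
Solve for $v(s)$, integrate over $[s_0,s_1]\subset[0,T]$, and use (1). Taking the supremum over $p$, we obtain
$$q(T)\le me^{-\kappa s_0}+\frac m2\sqrt{q(T-s_1)}\left(\int_{s_0}^{s_1}\frac{ds}{V(\lceil\kappa s\rceil)}\right)^{-1/2}. \tag{2}$$
Take $s_1=T\to\infty$. The integral diverges, so $\limsup q(T)\le me^{-\kappa s_0}$ for every $s_0$. Hence $q(T)\to0$.

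If $V(r)=O(r)$, take $s_0=\sqrt T$ and $s_1=T/2$, with $T\ge16$. The integral is then at least a constant times $\log T$. For $y(T)=q(T)\log T$, inequality (2) gives $y(T)\le C+C\sqrt{y(T/2)}$ with a constant $C$. Since $y$ is bounded on $[8,16]$, induction shows that it is bounded on $[8,\infty)$. ■

**Corollary 4** *In a two-action supermodular game of range $R$ on $\mathbb Z$ or on a circle of any size, the better-reply dynamics leaves a given player with a better reply at time $t\ge2$ with probability at most $C_R/\log t$. Every stationary or time-periodic law is concentrated on Nash equilibria.*

**Proof.** Apply Theorem 3 with $V(r)=2Rr+1$. Under a stationary or periodic law, the probability that a player is unsettled is periodic and tends to zero, so it is zero. ■

Mountford [19] and Ramírez and Varadhan [22] proved that the limit laws of one-dimensional particle systems of finite range are stationary. They too exploit the slow growth of the region that can influence a site. A stationary law may involve perpetual switching, and it is this that Lemma 2 allows us to exclude. The passage from total influence to variance resembles an inequality of O'Donnell and Servedio [21] for monotone Boolean functions.

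## 4 Cycles in the Plane

This section has four parts. Section 4.1 defines a network in which each player wants to match a majority of those he watches, and places it in the plane. Section 4.2 shows that an idealized version of the network keeps time. Section 4.3 transfers this property to the better-reply dynamics, and Section 4.4 makes the players identical.

There are two elements behind the construction. First, the majority of an odd number $M$ of square waves with evenly spaced phases is a square wave with $M$ times their frequency. A fast oscillation can therefore be assembled from slow ones, and slow ones can travel far before their upward and downward fronts collide. Second, the majority of $K$ noisy copies of a front switches at their median time, which is much less noisy than any one copy. We use both devices on infinitely many scales.

The plane has too little room to take all the required copies from separate sources. We therefore also use fronts that leave the same group of sources at different times, and delay them so that they arrive together.

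Reducing noise by majorities goes back to von Neumann [25], and medians of arrival times are used for clock distribution by Lenzen and Wiederhake [14]. Hierarchies stored in the state of a homogeneous system appear in the work of Gács [7].

### 4.1 A Majority Network

Let $b\ge3$ be an odd integer and $h\ge2$ an integer. We will choose $b$ large and then $h$ large. Put
$$M=b^3,\qquad \Lambda=b^5,\qquad K=b\Lambda .$$
From one scale to the next, distances grow by the factor $\Lambda$ and periods by the factor $M$. The inequality $M>\sqrt\Lambda$ keeps fronts apart, $bM<\Lambda$ lets the network fit in the plane, and a large ratio $K/\Lambda$ lets averaging overcome the noise.

A *cell of level $j\ge0$* is a square $\Lambda^jz+\{0,\dots,\Lambda^j-1\}^2$, where $z\in\mathbb Z^2$. Each such cell $C$ lies in one cell $C^+$ of level $j+1$.

**Definition 3** *The Network.* For each cell $C$ of level $j$, each word $\omega\in\{1,\dots,b\}^j$ and each residue $c$ modulo $M^j$, there is a player $(j,C,\omega,c)$, called a *station*. Stations of level $0$ are called *roots*.

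Station $(j,C,\omega,c)$ receives $K$ *bundles*, indexed by $\beta\in\{1,\dots,b\}$ and $d\in\{0,\dots,\Lambda-1\}$. Bundle $(\beta,d)$ consists of $M$ *wires*, one from each station $(j+1,C^+,\omega\beta,c')$ with $c'\equiv c \pmod{M^j}$. Each of these wires is a sequence of
$$\ell_{j,d}=2h(\Lambda^{j+1}+d\Lambda^j)$$
further players, called *relays*. Different wires have no relay in common.

The first relay of a wire watches the sending station, and each later relay watches his predecessor. A station watches the last relays of his $KM$ incoming wires. Actions are $\pm1$, and a player's payoff is his action times the sum of the actions he watches.

This is a supermodular game on a graph of bounded degree. Each player watches an odd number of others, so under the better-reply dynamics he adopts their majority action when his clock rings. A cell of level $j$ has $b^{4j}$ stations of that level, and each station of positive level sends $\Lambda^3$ wires.

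**Lemma 5** *The players can be placed at points of $\mathbb Z^2$ so that each point holds exactly one root, the number of players at a point is bounded, and each player watches only players at his own or adjacent points.*

**Proof.** Choose pairwise disjoint sets $T_1,T_2,\dots\subset\mathbb Z$ such that $T_j$ is a union of $b^{4j}$ residue classes modulo $\Lambda^j$. They can be chosen one after another, because $T_j$ has density $b^{-j}$ and $\sum_{j\ge1}b^{-j}<1$. Let $T_0=\mathbb Z$. In each cell of level $j$, put the stations of that level at the $b^{4j}$ points of the main diagonal whose coordinates belong to $T_j$.

Consider a wire entering a station of a cell $C$ of level $j$. Starting at the sender, route it along the sender's row to one side of $C^+$, then to the other side, then to the receiver's column, and then along that column to the receiver. The route is a list of between $\Lambda^{j+1}$ and $4\Lambda^{j+1}$ points, and no point occurs in it more than four times. Spread the relays along this list in order, with between $1$ and $4h$ at each entry.

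It remains to bound the number of routes through a point. Its second coordinate belongs to at most one $T_j$ with $j\ge1$. So it lies on the horizontal parts of the wires of at most one sender, and there are $\Lambda^3$ of these. Its first coordinate belongs to at most two of the sets $T_j$, $j\ge0$. For each such $j$, at most $\Lambda$ stations of level $j$ share its column and its cell of level $j+1$. So it lies on at most $2\Lambda KM$ vertical parts. ■

### 4.2 Keeping Time

A player has *rank* $j$ if he is a station of level $j$ or a relay on a wire leaving such a station. His *position* $p$ is $0$ if he is a station, and is his place in the wire otherwise. Station $(j,C,\omega,c)$ and the relays on his outgoing wires *carry* the pulses $k\in\mathbb Z$ with $k\equiv c\pmod{M^j}$. Pulse $k$ stands for a switch to the action $(-1)^k$. Since $M$ is odd, successive pulses of a player have opposite signs.

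Fix a top level $J\ge1$ and consider the players of rank at most $J$. Given numbers $\theta_0,\dots,\theta_J$, the *scheduled time* of pulse $k$ at a player of rank $j$ and position $p$ is
$$\theta_j+hk+p .$$

We next define *ideal times*. At a station of level $J$, the ideal time of a pulse is its scheduled time. At any other player it is a *release time* plus an exponential delay of mean one. The delays are independent across players and pulses. At a relay, the release time is the ideal time of the same pulse at the player he watches.

To define release times at a station $(j,C,\omega,c)$ with $j<J$, let $k\equiv c\pmod{M^j}$. Since $M^j$ divides $\Lambda^j$, exactly one wire of bundle $(\beta,d)$ carries pulse $k-2d\Lambda^j$, which has the same sign as pulse $k$. Its ideal time at the last relay is called *delivery $k$* of the bundle. The corresponding scheduled time is
$$\theta_{j+1}+h(k-2d\Lambda^j)+\ell_{j,d}=\theta_{j+1}+2h\Lambda^{j+1}+hk, \tag{3}$$
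and is the same for all bundles. The release time of pulse $k$ at the station is the median of delivery $k$ over his $K$ bundles.

The *error* of a pulse at a player is its ideal time minus its scheduled time. Put $s_j=\sqrt{h\Lambda^j}$. The point of the next lemma is that its bounds do not depend on $J$.

**Lemma 6** *There is an odd $b$ with the following property. For all sufficiently large $h$ and every $J$, the numbers $\theta_j$ can be chosen so that $\theta_0=-h/2$,*
$$|\theta_j-\theta_{j+1}-2h\Lambda^{j+1}|\le12s_{j+1}\qquad(0\le j<J), \tag{4}$$
*and the error $Z$ of any pulse at any player of rank $j$ satisfies*
$$\Pr(|Z|>xs_j)\le e^{5-x/2}\qquad(x\ge0). \tag{5}$$

**Proof.** Errors depend only on the differences $\theta_j-\theta_{j+1}$, so we may normalize $\theta_0$ at the end. We choose these differences by downward induction on $j$. The induction hypothesis is that the errors of all pulses at all stations of level $j$ have a common law, and that
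$$\Pr(|Z|>xs_j)\le e^{-x}\qquad(x\ge1). \tag{6}$$
This holds at level $J$, where the errors vanish. We take $h\ge16$, so that $s_j\ge4$.

*Relays.* We first check that (6) implies (5). The error at rank $j$ and position $p$ is a station error plus $S_p-p$, where $S_p$ is an independent sum of $p\le4s_j^2$ exponentials. For $|\lambda|\le1/2$ we have $Ee^{\lambda(S_p-p)}\le e^{p\lambda^2}$. Taking $\lambda=\pm1/s_j$ gives $\Pr(|S_p-p|>xs_j)\le2e^{4-x}$. With (6), the left side of (5) is at most $(e+2e^4)e^{-x/2}\le e^{5-x/2}$.

*Independence.* Assume the hypothesis at level $j+1$, and consider pulse $k$ at station $(j,C,\omega,c)$. Trace its ideal time back through bundles $(\beta_j,d_j),\dots,(\beta_{i-1},d_{i-1})$. At level $i$ this leads to the word and the pulse
$$\omega\beta_j\cdots\beta_{i-1},\qquad k-2(d_j\Lambda^j+\dots+d_{i-1}\Lambda^{i-1}).$$
By uniqueness of expansions in base $\Lambda$, different sequences of bundles lead to different pairs. Also, a given pulse at a given relay feeds only one pulse at one station. The $K$ deliveries therefore depend on disjoint sets of delays, and are independent.

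Let $Y_1,\dots,Y_K$ be their errors divided by $s_{j+1}$. The variable for bundle $(\beta,d)$ is distributed as
$$(Z+S_\ell-\ell)/s_{j+1},\qquad \ell=\ell_{j,d}\in[2s_{j+1}^2,4s_{j+1}^2], \tag{7}$$
where $Z$ has the common law at level $j+1$ and is independent of $S_\ell$. The joint law of the $Y$'s is thus the same for every station and pulse of level $j$.

Let $\bar F$ be the average of their distribution functions. It is continuous, so we may choose $\nu$ with $\bar F(\nu)=1/2$. By (5), $|\nu|\le12$. Set
$$\theta_j=\theta_{j+1}+2h\Lambda^{j+1}+\nu s_{j+1}.$$
Then (4) holds. By (3), the error at the station is $s_{j+1}(Y^*-\nu)+\xi$, where $Y^*$ is the median of the $Y$'s and $\xi$ is the station's own delay. In particular these errors have a common law.

*Concentration of the median.* Suppose first that $y\ge50$. If $|Y^*-\nu|>y$, then more than half of the $Y$'s exceed $y-12$ in absolute value. By (5) and independence,
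$$\Pr(|Y^*-\nu|>y)\le2^Ke^{(11-y/2)K/2}\le e^{-Ky/8}.$$

Now suppose that $1/(2\sqrt\Lambda)\le y\le50$. In (7), replace $S_\ell-\ell$ by a centered normal variable of variance $\ell$. By (6), $|Z|\le s_{j+1}$ with probability at least $1/2$. The resulting variable therefore has density at least $c_0$ on $[-62,62]$, where $c_0>0$ is an absolute constant. By the central limit theorem, the replacement changes the distribution function by at most some $\eta(h)$ that tends to zero as $h\to\infty$. This bound is uniform in $j$, $d$ and $J$, because $\ell\ge2h$.

Take $h$ so large that $\eta(h)\le c_0/(8\sqrt\Lambda)$. Then
$$\bar F(\nu+y)\ge\tfrac12+\tfrac12c_0y,\qquad \bar F(\nu-y)\le\tfrac12-\tfrac12c_0y .$$
Apply Hoeffding's inequality to the number of $Y$'s below each of these two points. It gives $\Pr(|Y^*-\nu|>y)\le2\exp(-Kc_0^2y^2/2)$.

Combining the two ranges, there is an absolute constant $c_1>0$ such that
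$$\Pr(|Y^*-\nu|>y)\le2\exp(-c_1K\min\{y,y^2\})\qquad\text{for }y\ge1/(2\sqrt\Lambda).$$
For $x\ge1$ take $y=x/(2\sqrt\Lambda)$. Then $ys_{j+1}=xs_j/2$ and $K\min\{y,y^2\}\ge bx/4$. Hence the error at the station exceeds $xs_j$ in absolute value with probability at most
$$2e^{-c_1bx/4}+\Pr(\xi>xs_j/2)\le2e^{-c_1bx/4}+e^{-2x}.$$
This is at most $e^{-x}$ for all $x\ge1$ once $b$ exceeds an absolute constant. The induction is complete. ■

We fix this $b$ from now on.

### 4.3 From Ideal Times to Play

In actual play, one pulse can overtake and cancel another. The number of occasions for this that matter to a given root grows exponentially with the level. Their probabilities fall much faster, so a union bound suffices.

**Lemma 7** *Let $\varepsilon>0$. For all sufficiently large $h$, the better-reply dynamics on the network has an initial distribution under which every root $i$ satisfies*
$$\Pr\big(X_i(t)=(-1)^k\big)\ge1-\varepsilon\qquad\text{whenever }k\in\mathbb Z,\ t\ge0,\ |t-kh|\le h/4. \tag{8}$$

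**Proof.** The proof has two parts. We first establish (8) when the stations of a top level are driven from outside, and then we remove the outside drive.

*Part (i).* Fix $J$ and the schedule of Lemma 6. Force the stations of level $J$ to switch exactly on schedule, and hold the players of rank greater than $J$ at $+1$. Give the remaining players clocks on the whole real line. Each of them plays the majority action he observed at his last ring. This defines a process $X^J(t)$ for all real $t$, because the network has no directed cycle and has finite depth below level $J$.

The *window* of a pulse at a player of rank $j$ is the open interval of length $hM^j$ centered at its scheduled time. The windows of a player are disjoint. For each unforced player and each of his pulses, form a Poisson process that equals his clock inside the window and equals a fresh independent Poisson process outside it. These processes are mutually independent.

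Let the ideal time of the pulse be the first point of this process after the release time. A release time depends only on processes of players upstream. Hence the delays are independent exponentials, and Lemma 6 applies. If the release time and the ideal time both lie in the window, the ideal time is the player's first actual ring after the release time.

Fix a root and an integer $k_0$. Call a player *relevant* if he is a station of level at most $J$ whose cell contains the root, or a relay on a wire leaving such a station. If his rank is $j$, call his pulse $k$ relevant if $|k-k_0|\le5\Lambda^j$. The number of relevant pairs of a player and a pulse at rank $j$ is at most
$$b^{4j}(1+4h\Lambda^{j+3})\cdot11\Lambda^j\le C_b\,h\,b^{14j}.$$
Put $w_j=hM^{j-1}/10$. Let $G$ be the event that, for every $j$, all relevant errors at rank $j$ are at most $w_j$ in absolute value. Since $w_j/s_j=\sqrt h\,b^{j/2}/(10M)$, inequality (5) gives
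$$\Pr(G^c)\le\sum_{j\ge0}C_b\,h\,b^{14j}\exp\Big(5-\frac{\sqrt h\,b^{j/2}}{20M}\Big).$$
Take $h$ so large that this sum is at most $\varepsilon$ and that $12s_j\le w_j$ for all $j$. Neither requirement involves $J$, the root or $k_0$.

We claim that on $G$ every relevant player has the following property.

> (P) If his rank is $j$, and $k$ and $k'=k+M^j$ are relevant pulses of his, then he plays $(-1)^k$ from the ideal time of $k$ until the ideal time of $k'$.

Stations of level $J$ have (P) by construction. We proceed downstream. For any other player it suffices to verify two facts:

(a) the release times and ideal times of $k$ and $k'$ lie in their respective windows;

(b) the majority action he observes is $(-1)^k$ between the two release times.

Indeed, by (a) his first ring after the release of $k$ is the ideal time of $k$, and it precedes the release of $k'$. By (b) he adopts $(-1)^k$ at that ring. He keeps it until his first ring after the release of $k'$, which is the ideal time of $k'$.

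For a relay, these release times and ideal times are within $w_j+1$ of his scheduled times, which gives (a). Property (P) for the player he watches gives (b).

Consider a station of level $j<J$. Look at the deliveries $l$ with $l\equiv k\pmod{M^j}$ and $|l-k|\le2M^{j+1}$. They all come from relevant pulses of rank $j+1$, because
$$|l-2d\Lambda^j-k_0|\le5\Lambda^j+2M^{j+1}+2\Lambda^{j+1}\le5\Lambda^{j+1}.$$
By (3) and (4), delivery $l$ of any bundle is within $2w_{j+1}=hM^j/5$ of $\theta_j+hl$. This and the definition of $G$ give (a). It also shows that, in this range of $l$, all deliveries $l$ precede all deliveries $l+M^j$.

Let $l\in\{k-M^j,k,k'\}$, and look at one bundle between its deliveries $l$ and $l+M^j$. The deliveries
$$l,\quad l-M^j,\quad\dots,\quad l-(M-1)M^j$$
came on its $M$ different wires, and the next delivery on each of these wires is yet to come. By (P), the last relays play the corresponding signs. These signs alternate and $M$ is odd, so they sum to $(-1)^l$.

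Now take a time between the releases of $k$ and $k'$. Every bundle is in one of the three situations just described, so its sum is $\pm1$. More than half of the bundles have made delivery $k$, and fewer than half have made delivery $k'$. If any has made delivery $k'$, then all have made delivery $k$. In either case more than half have made delivery $k$ but not $k'$, and these have sum $(-1)^k$. This proves (b), and with it the claim.

At the root, pulses $k_0$ and $k_0+1$ are scheduled at $k_0h-h/2$ and $k_0h+h/2$. On $G$ their errors are at most $w_0<h/4$ in absolute value. Thus $X^J$ satisfies (8).

*Part (ii).* The space of profiles is compact, so the laws of $X^J(0)$ converge weakly along a subsequence to some law $\lambda$. Fix a root $i$ and a time $t\ge0$. Any given ball around $i$ contains no forced player once $J$ is large. By Lemma 1, with $g(a)=a_i$,
$$E\,g(X^J(t))-E\,P_tg(X^J(0))\longrightarrow0,$$
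where $P_t$ belongs to the unforced dynamics. Since $P_tg$ is continuous, $E\,g(X^J(t))\to\int P_tg\,d\lambda$ along the subsequence. Hence (8) holds for the unforced dynamics started from $\lambda$. ■

### 4.4 Identical Players

It remains to give all players the same payoff function. We write the plan of the network into the actions of a few players who never move, and let the others read their roles from it. Different roles are marked by incomparable patterns, so that reading them does not conflict with monotonicity. Melliti, Regnault, Richard and Sené [16] use incomparable patterns for a similar purpose.

**Theorem 8** *Let $0<\varepsilon<1/10$. There are a homogeneous supermodular game of finite range on $\mathbb Z^2$, with actions $\pm1$ and no payoff ties, a positive integer $h$, and a translation invariant initial distribution $\mu$, for which the better-reply dynamics has the following properties.*

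*(i) The law of play is periodic: $\mu P_{t+2h}=\mu P_t$ for all $t\ge0$.*

*(ii) For every player $i$ and every integer $k\ge0$, $\Pr(X_i(kh)=(-1)^k)\ge1-\varepsilon$.*

*(iii) There is $\delta>0$ such that every player has a better reply with probability at least $\delta$ at every time.*

*The same holds on $\mathbb Z^d$ for every $d\ge2$.*

**Proof.** Apply Lemma 7 with $\varepsilon/3$, taking $h$ so large that also $e^{-h/4}\le\varepsilon/3$. Place the network as in Lemma 5. Give each point the same finite list of *slots*, and put its players in distinct slots with the root in the first. The *label* of a point records which of its slots are occupied, and which slots at the same or adjacent points each occupant watches. There are finitely many possible labels.

Replace each point by a $B\times B$ block of players, with coordinates taken modulo $B$. The members of a block have four kinds of role.

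- *Markers* have prescribed actions. Those at $(x,0)$ for all $x$, and the one at $(1,1)$, play $+1$. Those at $(0,y)$ with $y\neq0$, and at $(x,1)$ with $x\ne1$, play $-1$.
- *Label players* also have prescribed actions. Two locations are reserved for each possible label. They play $+1$ if it is the label of the block and $-1$ otherwise.
- *Network players* occupy locations reserved for the slots. Their intended action is the majority action of those they watch.
- *Followers* are all the others, including those in unoccupied slots. Their intended action is the action of the root of the block.

The reserved locations are the same in every block. There are at most $3B$ markers, and the number of reserved locations does not depend on $B$. We choose $B$ so large that followers make up a share of at least $1-\varepsilon/3$ of every block.

Call a profile *legal* if all markers and label players use their prescribed actions, which we also call their intended actions. The *view* of player $i$ at $a$ is the array $(a_{i+z})$, where $z$ ranges over the nonzero points of $[-2B,2B]^2$. A legal view is the view of some player at some legal profile. The *type* of a player consists of his location in his block and the label of the block.

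We claim that if legal views satisfy $v\le v'$, their owners have the same type. For every displacement $(x,y)\neq(0,0)$ modulo $B$, some $+1$ marker is carried by it onto a $-1$ marker. If $y\ne0$ take the marker $(-x,0)$, and if $y=0$ take $(1,1)$. So if the owners' locations differ, there is an offset $z$ at which $v$ shows $+1$ and $v'$ shows $-1$. Since markers repeat with period $B$, we can choose $z$ nonzero and inside the view. This contradicts $v\le v'$.

If the locations agree but the labels differ, then both locations reserved for the first owner's label show $+1$ in his block and $-1$ in the other's. At least one of them is not the owner's own location. This again contradicts $v\le v'$, and proves the claim.

For a fixed type, the intended action is an increasing function of the view. By the claim, it is therefore a well defined increasing function $\varphi$ on the set of all legal views. Extend it to all views by setting
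$$f(v)=+1\quad\text{if }v\ge v_0\text{ for some legal view }v_0\text{ with }\varphi(v_0)=+1,$$
and $f(v)=-1$ otherwise. Then $f$ is increasing and agrees with $\varphi$ on legal views. Define
$$\pi_i(a)=a_i\,f(\text{view of }i\text{ at }a).$$
This game is homogeneous and supermodular, has range $2B$, and has no ties. Its better-reply dynamics preserves legal profiles, and on them the network players behave as in Definition 3.

Let $\lambda$ be a law on legal profiles under which the network players have the distribution of Lemma 7. For $k\ge1$, a follower's action at time $kh$ is the action his root had at the follower's last ring, if there has been one. That ring is independent of the network, and lies in $[kh-h/4,kh]$ with probability $1-e^{-h/4}$. So the follower plays $(-1)^k$ with probability at least $1-2\varepsilon/3$. The expected share of each block that plays $(-1)^k$ at time $kh$ is therefore at least $1-\varepsilon$.

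Average the laws $\lambda P_{2kh}$ over $k=1,\dots,n$ and over their translates by the vectors in $\{1,\dots,n\}^2$. Let $\mu$ be a weak limit point as $n\to\infty$. Since $P_t$ preserves continuity and commutes with translations, $\mu$ is translation invariant and $\mu P_{2h}=\mu$. The bounds on the shares pass to $\mu$ and $\mu P_h$. This proves (i) and (ii).

The probability that a player has a better reply at time $t$ is the same for all players, and is continuous and periodic in $t$. If it vanished at some time, play would almost surely be at a Nash equilibrium and would never change again, contrary to (ii). This proves (iii). For $d>2$, run independent copies on parallel planes. ■

By (iii) and dominated convergence, there is also a deterministic initial profile from which the probability that a given player has a better reply does not tend to zero. The example does not rest on a coincidence among payoffs. Each player's two payoffs differ by $2$, so a perturbation of size less than $1$ leaves the dynamics unchanged.

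Theorem 8 also bears on the theory of particle systems. Periodic laws are impossible for finite range systems on the line [19, 22]. Jahnel and Külske [12] constructed them in three dimensions, and Jahnel and Köppl [11] in one and two dimensions, in each case with interactions of unbounded range. We know of no earlier example of finite range on $\mathbb Z^2$, whether monotone or not. Grinstein, Mukamel, Seidin and Bennett [9] argued heuristically that fluctuations of phase destroy such oscillations in two dimensions. Their argument concerns stable phases of noisy systems. Our example has no mistakes, and it uses a hierarchical initial state to control the fluctuations.

## 5 Finite Populations

On a torus, the game of Theorem 8 is a finite supermodular game, so the theorem of Friedman and Mezzetti guarantees that play ends at a Nash equilibrium. We now show that even approximate equilibrium can take a time that grows like a power of the population. The cycle is visible along almost every path of play, and not only on average.

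**Theorem 9** *Take the game and the constants $\varepsilon,h,\delta$ of Theorem 8. There is $c>0$ such that, for all large $n$, the game on the $n\times n$ torus has an initial profile with the following property. With probability at least $1-1/n$, at all times $t\le cn/\sqrt{\log n}$,*

*(i) at least $\delta n^2/4$ players have a better reply; and*

*(ii) if $t=kh$ for an integer $k$, at least $(1-3\varepsilon)n^2$ players use the action $(-1)^k$.*

**Proof.** Let $R$ be the range. Put $\eta=\min\{\varepsilon,\delta/2\}$ and $\rho=\lceil2\sqrt{\log n}/\eta\rceil$. Place $\rho^2$ disjoint squares of side $\lfloor n/\rho\rfloor$ in the torus. The *core* of a square consists of the players at distance at least $\varepsilon n/(10\rho)$ from its complement, in the maximum norm. For large $n$ the cores contain at least $(1-\varepsilon)n^2$ players.

For each square take an independent copy of the process on $\mathbb Z^2$ started from $\mu$. Give the players in the square the initial actions and clocks of that copy. The remaining players start at $+1$ and have independent clocks.

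Let $r=\lfloor\varepsilon n/(20\rho R)\rfloor$ and $T=r/\kappa$, so that $cn/\sqrt{\log n}\le T\le n$ for a suitable $c>0$. By Lemma 1, all core players and their neighbors agree with their copies throughout $[0,T]$, except with probability $n^2e^{-r}$.

At any fixed time, the shares of unsettled players in the cores of the copies are independent, lie in $[0,1]$, and have mean at least $\delta$. By Hoeffding's inequality their average is at least $\delta/2$, except with probability $e^{-2\eta^2\rho^2}\le n^{-8}$. In the same way, at time $kh$ the average share playing $(-1)^k$ is at least $1-2\varepsilon$, except with probability $n^{-8}$.

Apply these bounds at all multiples of $n^{-2}$ in $[0,T]$, which include the multiples of $h$. There are at most $n^3+1$ such times. This gives (ii), and it gives at least $(1-\varepsilon)\delta n^2/2$ unsettled players at each of these times.

The number of rings on the torus in an interval of length $n^{-2}$ is Poisson with mean one, so it exceeds $n$ with probability at most $1/n!$. Each ring changes the number of unsettled players by at most $V(1)$. For large $n$ this gives (i) at all intermediate times.

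The exceptional probabilities sum to less than $1/n$ for large $n$. Since this is true on average over the initial profile, it is true for some initial profile. ■

## 6 Conclusions

With finitely many players, strategic complementarities lead random sampling to equilibrium regardless of who interacts with whom. In large populations the pattern of interaction matters. With two actions and a fixed range on a line, each player settles down at a rate that does not depend on the size of the population. In the plane, local interactions can correct errors of timing as fast as independent revisions create them, and the whole population can cycle.

The cycle is an existence result. Its range and period are very large, and it starts from a carefully arranged state. We do not claim that it attracts other initial states or that it survives mistakes. It shows that a convergence theorem in two or more dimensions needs a hypothesis beyond supermodularity, finite range and identical players. We do not know whether independent initial actions would be enough in a homogeneous game, nor whether the rate $1/\log t$ on the line can be improved.
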